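\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Sharp ranks of vertex-sharing and edge-sharing interactions in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

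\begin{abstract}
We study the smallest rank needed to approximate, with entrywise error $\delta\le1$, the complex logarithmic interaction between two touching squares. One square holds $N$ sources on a uniform grid, $N$ is large, and the targets in the other square are either a grid or a worst-case finite set. For a shared vertex we determine the order of the rank at every such $\delta$. For fixed $\delta$ it is $(\log N)^{2/3}$, where the previous bound was $\log N\log\log N$. For a shared edge and $\delta\le N^{-1/4}$ we show that the order is $\min\{N,\sqrt{N\log(2/(\delta N^{1/4}))}\}$, where the previous bound was $\sqrt N\log(N/\delta)$. For larger $\delta$ we determine the edge rank up to a logarithmic factor. At fixed $\delta$ it lies between constant multiples of $\log^3N/\log\log N$ and $\log^3N$. In the high-accuracy ranges, as long as $\log(1/\delta)=o(N)$, we also find the exact leading constants for both interactions.

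\smallskip\noindent\textbf{Key words.} Hierarchical matrices, weak admissibility, low-rank approximation, logarithmic kernel, lower bounds
\end{abstract}

\maketitle

\section{Introduction}

Fast algorithms for $N$-body problems replace blocks of a dense kernel matrix by matrices of low rank. The fast multipole method \cite{GR} does this for well separated clusters. Weakly admissible hierarchical matrices \cite{HKK} also compress some clusters that touch, and their cost is governed by the ranks of those blocks. This article determines these ranks for the logarithmic kernel in the plane.

Kandappan, Gujjula and Ambikasaran \cite{KGA} based their HODLR2D format on the following theorem. For $N$ uniformly placed charges of total absolute strength $Q$, the potential in a second box is reproduced to accuracy $\epsilon$ by a matrix of rank
\begin{equation}\label{eq:old}
\Oc\bigl(R(N)\log(R(N)/\delta)\bigr),\qquad \delta=\epsilon/Q.
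\end{equation}
Here $R(N)=1$ for separated boxes, $R(N)=\log N$ for a shared vertex, and $R(N)=\sqrt N$ for a shared edge. Xia \cite{Xia} obtained related estimates with the far-field rank treated as a constant. Later work widened the setting to three dimensions \cite{KGA3}, to general kernels in any dimension \cite{KKA}, and to random particles \cite{SA}. The proofs subdivide the source box and add up far-field ranks. They give only upper bounds, and these retain the factor $R(N)$.

A second line of work bounds ranks through rational functions and Zolotarev numbers. See Beckermann and Townsend \cite{BT}, and Webb \cite{Webb}, whose framework includes the logarithmic kernel. For the Cauchy kernel on separated real sets, Moussa \cite{Moussa} proved that this approach is optimal. Beckermann and Gryson \cite{BG} showed that Zolotarev numbers of discrete sets can decay superlinearly, because zeros can be placed on the points themselves. Our edge estimate exploits the same effect. Retaining a few layers of points next to an interface is also an established practice in direct solvers \cite{CMZ}.

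A third line concerns entrywise error. Random projections give this error with small rank when a matrix factors through short Hilbert space vectors \cite{ALSV,UT}. For example, they give rank $\Oc(\log^3N)$ for the triangular matrix of ones at fixed error \cite{KMR}. We use the sharper inequality of Carl and Pajor \cite{CP}, chained over scales in the manner of \cite{CKP}. Our exponent $2/3$ has the same origin as the rate $m^{-3/2}$ for widths of Sobolev classes \cite{Kashin,Hollig}. We combine these tools with rational functions in the Dirichlet space, and we prove lower bounds that show the outcome to be sharp in most ranges. We know of no earlier lower bounds of matching order for touching boxes in the plane.

The main results are listed below. They concern sources on a uniform grid, large $N$ and absolute entrywise error $\delta\le1$. The full statement is Theorem~\ref{thm:main}.
\begin{itemize}
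\item For a shared vertex, the order of the rank is found for every $\delta$. It is $(\log N/\delta)^{2/3}$ when $\delta\ge(\log N)^{-1/2}$. If $\lambda=\log(1/(\delta\sqrt{\log N}))$ tends to infinity and is $o(N)$, the rank is asymptotic to $\pi^{-2}\lambda\log(N/\lambda)$.
\item For a shared edge, the order is found for every $\delta\le N^{-1/4}$, and the accuracy enters through the \emph{square root} of a logarithm. If $\mu=\log(1/(\delta N^{1/4}))$ tends to infinity and is $o(N)$, the rank is asymptotic to $\sqrt{N\mu/\pi}$ for worst-case targets and to $\sqrt{N\mu/(2\pi)}$ for grid targets.
\item For a shared edge and $\delta>N^{-1/4}$, the factor $\sqrt N$ in \eqref{eq:old} is not needed. Here our upper and lower bounds do not match exactly. They differ by a factor $\Oc(\log N)$ in general and $\Oc(\log\log N)$ for fixed $\delta$.
\item For fixed $\delta$, the logarithmic kernel matrix of a grid has a HODLR2D approximation with $\Oc(N\log^{5/3}N)$ storage. This is an existence result.
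\end{itemize}
We do not revisit the separated case of \eqref{eq:old}. Section~\ref{sec2} fixes notation, Section~\ref{sec3} proves the rank estimates, and Section~\ref{sec4} applies them to hierarchical matrices.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
Let $N=n^2$ with $n\ge2$. The source box is $B_1=[0,n]^2\subset\Cb$, and the sources $z_j$ are the cell centres $(a-\frac12)+\ii(b-\frac12)$, $1\le a,b\le n$. The targets $w_i$ lie in
\[
B_2=[-n,0]^2\quad\text{(shared vertex)}\qquad\text{or}\qquad B_2=[-n,0]\times[0,n]\quad\text{(shared edge)}.
\]
The interaction matrix is $A_{ij}=\log(z_j-w_i)$, with the principal branch. Rescaling the boxes, or using a continuous branch of $\log(w_i-z_j)$, adds a constant to all entries. This changes ranks by at most one.

We write $\|X\|_{\max}=\max_{i,j}|X_{ij}|$. The bound $\|(A-\tilde A)q\|_\infty\le\epsilon$ holds for all charges with $\|q\|_1\le Q$ exactly when $\|A-\tilde A\|_{\max}\le\epsilon/Q$. So the following quantities are the ones that \eqref{eq:old} estimates.

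\begin{definition}
Let $\rank_\delta A=\min\{\rank\tilde A:\|A-\tilde A\|_{\max}\le\delta\}$. We write $r_V(\delta)$ and $r_E(\delta)$ for $\rank_\delta A$ in the vertex and edge cases when the targets are the $N$ cell centres of $B_2$. We write $r_V^*(\delta)$ and $r_E^*(\delta)$ for the maximum of $\rank_\delta A$ over all finite target sets in $B_2$.
\end{definition}

All four functions are nonincreasing in $\delta$. Moreover $r_V\le r_V^*\le N$ and $r_E\le r_E^*\le N$. The letters $C,c$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\asymp$ and $\Oc$ hide such constants. Throughout, $\ell=\log N$.

\subsection{The half-plane}
Let $\Hb=\{\re z>0\}$. Its Green function is
\begin{equation}\label{eq:green}
G(z,a)=\log\frac{|z+\bar a|}{|z-a|}\ \ge\ \frac{2\re z\re a}{|z+\bar a|^2}.
\end{equation}
A finite \emph{Blaschke product} is a function $\Phi(z)=\prod_a(z-a)/(z+\bar a)$ with zeros $a\in\Hb$, possibly repeated. It satisfies $-\log|\Phi(z)|=\sum_aG(z,a)\ge0$ on $\Hb$. In polar form, with $t=s-s'$,
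\begin{equation}\label{eq:polar}
G(e^{s+\ii\theta},e^{s'+\ii\theta'})=\frac12\log\frac{\cosh t+\cos(\theta+\theta')}{\cosh t-\cos(\theta-\theta')}\ \le\ \log\coth\frac{|t|}2 .
\end{equation}
This decreases in $|t|$. Integrating the series $\log(2\cosh t-2\cos x)=|t|-2\sum_{j\ge1}e^{-j|t|}\cos(jx)/j$ gives
\begin{equation}\label{eq:int}
\int_\Rb\log\frac{\cosh t-\cos x}{\cosh t-\cos y}\,dt=(\pi-y)^2-(\pi-x)^2\qquad(0\le x,y\le2\pi).
\end{equation}

For $f$ holomorphic on $\Hb$ let $D(f)=\frac1\pi\iint|f'|^2$. This integral is conformally invariant, and on the unit disc $D(\sum c_jx^j)=\sum j|c_j|^2$. Transporting the disc by $x=(z-p)/(z+\bar p)$, with $p\in\Hb$, gives two standard facts.

First, the Dirichlet space $\mathcal D_p=\{f:D(f)<\infty,\ f(p)=0\}$, with norm $D(f)^{1/2}$, has the reproducing kernel
\begin{equation}\label{eq:rk}
e_\zeta(z)=-\log(z+\bar\zeta)+\log(z+\bar p)+\log(p+\bar\zeta)-\log(p+\bar p).
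\end{equation}
Thus $|f(z)-f(\zeta)|\le D(f)^{1/2}\varrho(z,\zeta)$, where the metric $\varrho$ is given by
\begin{equation}\label{eq:metric}
\varrho(z,\zeta)^2=\|e_z-e_\zeta\|^2=\log\Bigl(1+\frac{|z-\zeta|^2}{4\re z\re\zeta}\Bigr).
\end{equation}

Second, if $\Phi$ is a finite Blaschke product and $f/\Phi$ is holomorphic, then
\begin{equation}\label{eq:div}
D(f/\Phi)\le D(f).
\end{equation}
To see this, remove one zero at a time after moving it to the centre of the disc. Each step replaces $\sum j|c_j|^2$ by $\sum(j-1)|c_j|^2$. The inequality is a special case of Carleson's formula \cite{Carleson}.

Finally, for points $z_j\in\Hb$ and a vector $q$ with $\sum q_j=0$, Frullani's integral gives
\begin{equation}\label{eq:form}
\Qc(q):=-\sum_{i,j}\bar q_iq_j\log(z_j+\bar z_i)=\int_0^\infty\Bigl|\sum_jq_je^{-tz_j}\Bigr|^2\frac{dt}t .
\end{equation}

\subsection{Two known results}

\begin{lemma}[Carl and Pajor \cite{CP}]\label{lem:CP}
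Let $u_1,\dots,u_J$ lie in the unit ball of a Hilbert space, and let $m\ge1$ be an integer. There is a subspace $F\subset\Cb^J$ of dimension at most $m$ with the following property. For every $g$ in the unit ball, the vector $(\langle g,u_j\rangle)_j$ is within $C\sqrt{\log(2+J/m)/m}$ of $F$ in the maximum norm.
\end{lemma}

This is the dual form of their bound $m^{1/2}c_m(u)\le C\|u\|\log^{1/2}(1+J/m)$ for the Gelfand numbers of an operator $u$ from $\ell_1^J$ to a Hilbert space. The complex case follows from the real one by separating real and imaginary parts.

\begin{lemma}[Alon \cite{Alon}]\label{lem:Alon}
Let $X$ be a real $J\times J$ matrix with $|X_{ii}|\ge\frac12$, and with $|X_{ij}|\le\varepsilon$ for $i\ne j$, where $J^{-1/2}\le\varepsilon<\frac14$. Then $\rank X\ge c\log J/(\varepsilon^2\log(1/\varepsilon))$.
\end{lemma}

\section{Rank growth of touching interactions in 2D}\label{sec3}

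All our upper bounds come from the next lemma, which takes the place of the multipole expansion. A Blaschke product supplies exponential decay, and Lemma~\ref{lem:CP} supplies a further factor $m^{-1/2}$.

\begin{lemma}[Compression]\label{lem:up}
Let $\Omega\subset\Hb$, $t>0$, $K\ge2$, and let $m\ge1$ be an integer. Suppose that $\Omega$ is covered by at most $m$ balls of $\varrho$-radius $t$. Suppose also that, for each integer $s\ge1$, it is covered by at most $Km4^s$ balls of $\varrho$-radius $t2^{-s}$. Let $Z,Y\subset\Omega$ be finite, let $\Phi$ be a finite Blaschke product, and put $\beta=\max_Z|\Phi|\cdot\max_Y|\Phi|$. Then the matrix $(\log(z+\bar\zeta))_{\zeta\in Y,z\in Z}$ has an approximation of rank at most $\deg\Phi+5m$ with entrywise error at most $C\beta t^2\sqrt{(\log K)/m}$.
\end{lemma}

\begin{proof}
Let $T_s$, $s\ge0$, be the set of centres of the cover of radius $t2^{-s}$. We may assume that every ball meets $\Omega$. Fix $p\in T_0$. By \eqref{eq:rk}, it suffices to approximate $(e_\zeta(z))$, at a cost of two in rank.

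Let $\mathcal M$ consist of those $f\in\mathcal D_p$ for which $f/\Phi$ is holomorphic and vanishes on $T_0$. This is a closed subspace of codimension at most $\deg\Phi+m$. Let $P$ be the orthogonal projection onto it. The functions $(I-P)e_\zeta$ contribute rank at most $\deg\Phi+m$. For $f\in\mathcal M$ and $\zeta\in Y$, \eqref{eq:div} gives
\[
|f(\zeta)|\le|\Phi(\zeta)|\,\|f\|\,\varrho(\zeta,T_0)\le t|\Phi(\zeta)|\,\|f\|.
\]
Hence $\|Pe_\zeta\|\le t|\Phi(\zeta)|$. By \eqref{eq:div} again, $Pe_\zeta=\Phi g_\zeta$, where $g_\zeta$ vanishes on $T_0$ and $\|g_\zeta\|\le t\max_Y|\Phi|$.

It remains to find a subspace of $\Cb^Z$, of dimension at most $2m$, that approximates every $g$ with $\|g\|\le1$ and $g|_{T_0}=0$ to within $Ct\sqrt{(\log K)/m}$. Multiplying that subspace by $\Phi$ then finishes the proof.

Put $S=\lceil\frac12\log_2m\rceil$. For $s\ge1$, give each $x\in T_s$ a parent $x'\in T_{s-1}$ with $\varrho(x,x')\le3t2^{-s}$. For $z\in Z$ choose $x_S\in T_S$ within $t2^{-S}$ of $z$, and let $x_{S-1},\dots,x_0$ be its ancestors. Then
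\[
g(z)=\bigl(g(z)-g(x_S)\bigr)+\sum_{s=1}^S\langle g,e_{x_s}-e_{x_{s-1}}\rangle .
\]
The first term is at most $t/\sqrt m$. The $s$th summand involves at most $Km4^s$ different vectors as $z$ varies, each of norm at most $3t2^{-s}$. Apply Lemma~\ref{lem:CP} to them with dimension $\lceil m2^{-s}\rceil$. The dimensions add up to at most $m+S\le2m$. The errors add up to at most
\[
Ct\sum_{s\ge1}2^{-s}\sqrt{2^s\log(2+K8^s)/m}\ \le\ Ct\sqrt{(\log K)/m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
Let $Z,Y,\Phi,\beta$ be as in Lemma~\ref{lem:up}. Rank $\deg\Phi+Cm$ suffices for the following errors.
\begin{enumerate}[(a)]
\item $C\beta\ell m^{-3/2}$, if $\Omega=\{\frac14\le|z|\le2n,\ |\arg z|\le\frac{3\pi}8\}$ and $m\ge1$.
\item $C\beta m^{-1/2}\log^{3/2}(2n/m)$, if $\Omega=[\frac14,2n]\times[0,n]$ and $1\le m\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the variable $u=\log z$, the set $\Omega$ is a rectangle of length $\Oc(\ell)$ and width $\Oc(1)$. On it, \eqref{eq:metric} gives $\varrho^2\le C\min\{|u-u'|,|u-u'|^2\}$. So $\Oc(1+\ell/t^2)$ balls of radius $t$ cover $\Omega$, for every $t>0$. Apply Lemma~\ref{lem:up} with $t^2=\ell/m$, $K=2$, and $Cm$ in place of $m$.

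(b) For $\frac14\le x\le n$, dyadic vertical strips cover $\Omega\cap\{\re z\ge x\}$ by $\Oc(n/x)$ squares, each with side equal to its distance from the imaginary axis. Take $x=\frac14$ and cut each square into $4^s$ equal squares. This covers $\Omega$ by $\Oc(n4^s)$ balls of radius $2^{-s}$.

Now take $x=n/m$. A point of $\Omega$ with $\re z<x$ satisfies $\varrho(z,x+\ii\im z)^2\le\log(1+x)$. So $\Oc(m)$ balls of radius $t=C\sqrt{\log(2n/m)}\ge1$ cover $\Omega$. Apply Lemma~\ref{lem:up} with $K=2n/m$ and $Cm$ in place of $m$.
\end{proof}

The lower bounds use the next two elementary facts. The second is the classical inversion formula for Cauchy matrices.

\begin{lemma}\label{lem:frob}
Let $X$ be a $d\times d$ matrix with $\|Xq\|_2\ge\sigma\|q\|_2$ on a subspace of dimension $d'$. If $\rank\tilde X\le r\le d'$, then $\|X-\tilde X\|_{\max}\ge\sigma\sqrt{d'-r}/d$. In particular, suppose that $\Qc(q)\ge\sigma\|q\|_2^2$ whenever $\sum q_j=0$. Then the conclusion holds with $d'=d-1$ for $X_{ij}=\log(z_j+\bar z_i)+\mathrm{const}$.
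\end{lemma}

\begin{proof}
The kernel of $\tilde X$ meets the subspace in dimension at least $d'-r$. Hence $\|X-\tilde X\|_F^2\ge(d'-r)\sigma^2$, while $\|\cdot\|_F\le d\|\cdot\|_{\max}$. For the last claim, use $|q^*Xq|=\Qc(q)$.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $z_1,\dots,z_d,w_1,\dots,w_d$ be distinct, let $a_j,b_i\neq0$, and let $\mathsf C_{ij}=b_ia_j/(z_j-w_i)$. Put $\varphi(z)=\prod_j(z-z_j)/(z-w_j)$ and $\psi=1/\varphi$. Then
\[
\sigma_{\min}(\mathsf C)\ge\|\mathsf C\|_2^{-1}\,\min_j|a_j^2\varphi'(z_j)|\,\min_i|b_i^2\psi'(w_i)|.
\]
\end{lemma}

\begin{proof}
The residues of $\psi(z)/((z-w_i)(z-w_{i'}))$ sum to zero. This says that $\mathsf CD_1^{-1}\mathsf C^T=-D_2$, where $D_1=\operatorname{diag}(a_j^2\varphi'(z_j))$ and $D_2=\operatorname{diag}(b_i^2\psi'(w_i))$. So $\mathsf C^{-1}=-D_1^{-1}\mathsf C^TD_2^{-1}$.
\end{proof}

For the edge we need the potential of one layer of points. For real $\xi$ put $F(z,\xi)=\int_0^n\log|z-\xi-\ii y|\,dy$. It is continuous in $\xi$. With $v=\re z-\xi\ne0$,
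\begin{equation}\label{eq:F}
-\partial_\xi F(z,\xi)=\arctan\frac{\im z}v+\arctan\frac{n-\im z}v\ \in[-\pi,\pi].
\end{equation}

\begin{lemma}\label{lem:riemann}
Let $k\ge1$ be an integer and $p_j=\xi+\ii(j-\frac12)/k$ for $1\le j\le kn$. If $z$ is one of the $p_j$, or if $|\re z-\xi|\ge\frac14$, then
\[
\sum_{p_j\ne z}\log|z-p_j|=kF(z,\xi)+\Oc(\log2k).
\]
\end{lemma}

\begin{proof}
Apply the midpoint rule to $kF$. The second derivative of $\log|z-p|$ along the line is at most $|z-p|^{-2}$ in modulus. So a subinterval at distance $\rho>0$ from $z$ contributes an error of at most $(k\rho)^{-2}$. Under either hypothesis these errors sum to $\Oc(1)$. A subinterval centred at $z$ contributes $\Oc(\log2k)$.
\end{proof}

\begin{theorem}[Ranks of touching interactions in 2D]\label{thm:main}
There is an absolute constant $n_0$ such that the following holds for the grid of $N=n^2$ sources, $n\ge n_0$, and $0<\delta\le1$. Put
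\[
\lambda=\log\frac1{\delta\sqrt{\log N}},\qquad \mu=\log\frac1{\delta N^{1/4}}.
\]
\begin{enumerate}[(i)]
\item \emph{Shared vertex.} We have
\[
r_V(\delta)\asymp r_V^*(\delta)\asymp
\begin{cases}(\log N/\delta)^{2/3},&\lambda\le1,\\ \lambda\log(2N/\lambda),&1\le\lambda\le N,\\ N,&\lambda\ge N.\end{cases}
\]
If $\lambda\to\infty$ and $\lambda/N\to0$, both ranks equal $(1+o(1))\,\pi^{-2}\lambda\log(N/\lambda)$.
\item \emph{Shared edge, $\mu\ge1$.} We have $r_E(\delta)\asymp r_E^*(\delta)\asymp\min\{N,\sqrt{N\mu}\}$. If $\mu\to\infty$ and $\mu/N\to0$, then
\[
r_E(\delta)=(1+o(1))\sqrt{\frac{N\mu}{2\pi}},\qquad r_E^*(\delta)=(1+o(1))\sqrt{\frac{N\mu}{\pi}}.
\]
\item \emph{Shared edge, $\mu\le1$.} With $\tau=2-\mu=2+\log(\delta N^{1/4})$,
\[
\frac{\tau^3}{\delta^2\min\{\tau,\log(2\tau/\delta)\}}\ \lesssim\ r_E(\delta)\ \le\ r_E^*(\delta)\ \lesssim\ \frac{\tau^3}{\delta^2}.
\]
\end{enumerate}
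The upper bounds hold for every $n\ge2$.
\end{theorem}

\begin{proof}
In the vertex case we rotate the plane by $e^{-\ii\pi/4}$, which adds a constant to $A$. The sources $z$ and the reflected targets $-\bar w$ then lie in the sector $|\arg z|\le\pi/4$. In both geometries, the reflected \emph{grid} targets are exactly the sources. So for any subset of the sources, the grid matrix contains the submatrix $\log(z_j+\bar z_i)+\mathrm{const}$.

\step{(i) Upper bounds.}
Let $1\le R\le n$. Keep exactly the $\Oc(R^2)$ columns with $|z_j|<R$. For the other columns write
\[
z_j-w_i=z+\bar\zeta,\qquad z=z_j-R/4,\quad \zeta=-\bar w_i+R/4.
\]
The shift changes the argument of $z_j$ by at most $\arcsin(R/(4|z_j|))$. So all the points $z$ and $\zeta$ lie in
\[
\Omega_R=\bigl\{z:\ R/4\le|z|\le2n,\ |\arg z|\le\min\{3\pi/8,\ \pi/4+R/|z|\}\bigr\}.
\]
With $R=1$ and $\Phi=1$, Lemma~\ref{lem:cover}(a) gives
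\begin{equation}\label{eq:Vlow}
r_V^*(\delta)\lesssim(\ell/\delta)^{2/3}\qquad(0<\delta\le1).
\end{equation}

Now let $1\le\lambda\le N$ and $R=\sqrt\lambda$. Let $\Lambda\ge1$ be a parameter, $\Delta=\pi^2/\Lambda$, and $I=[\log(R/4),\log2n]$. Place zeros at $e^{j\Delta\pm\ii\pi/4}$ for all integers $j$ with $j\Delta\in I$. For $z=e^{s+\ii\theta}\in\Omega_R$ put
\[
\gamma(t)=G(z,e^{s-t+\ii\pi/4})+G(z,e^{s-t-\ii\pi/4}).
\]
By \eqref{eq:polar} and \eqref{eq:int}, $\int_\Rb\gamma$ equals $\pi^2/2$ if $|\theta|\le\pi/4$, and $2\pi(\pi/2-|\theta|)$ otherwise. So $\int_\Rb\gamma\ge\pi^2/2-2\pi R/|z|$. Since $\gamma$ decreases in $|t|$ and $\gamma(t)\le2\log\coth(|t|/2)$,
\begin{align*}
\sum_{j\Delta\in I}\gamma(s-j\Delta)&\ge\frac1\Delta\int_{s'\in I,\ |s'-s|\ge\Delta}\gamma(s-s')\,ds'\\
&\ge\frac\Lambda2-C\Lambda\Bigl(\frac R{|z|}+\frac{|z|}n\Bigr)-C\log2\Lambda .
\end{align*}
By \eqref{eq:green}, $G(z,R)\ge cR/|z|$ and $G(z,n)\ge c|z|/n$ on $\Omega_R$. Adding zeros of multiplicity $\lceil C\Lambda\rceil$ at $R$ and at $n$ therefore cancels the middle term. The resulting Blaschke product satisfies
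\[
\sup_{\Omega_R}|\Phi|^2\le e^{-\Lambda+C\log2\Lambda},\qquad \deg\Phi\le\pi^{-2}\Lambda\log(N/\lambda)+C\Lambda .
\]
Choose $\Lambda=\lambda+\Oc(\log2\lambda)$ so that $\beta\le e^{-\lambda}$. Lemma~\ref{lem:cover}(a) with $m=\lceil C\ell\rceil$ gives error at most $\ell^{-1/2}e^{-\lambda}=\delta$. Hence
\begin{equation}\label{eq:Vup}
r_V^*(\delta)\le\pi^{-2}\bigl(\lambda+C\log2\lambda\bigr)\log(N/\lambda)+C(\lambda+\ell).
\end{equation}
This is $\Oc(\lambda\log(2N/\lambda))$ on $1\le\lambda\le N$. When $\lambda\to\infty$ and $\lambda=o(N)$, it is $(1+o(1))\pi^{-2}\lambda\log(N/\lambda)$. For $\lambda\ge N$ we use $r_V^*\le N$.

\step{(i) Lower bound for $\lambda\le1$.}
Let $4\le d\le\ell/32$. Let $h$ be the largest odd integer not exceeding $n^{1/d}$, and put $\kappa=\log h$. Then $\kappa\ge\ell/(4d)\ge8$. The points $h^{j}/\sqrt2$, $0\le j<d$, are rotated sources from the diagonal of $B_1$. Up to a constant, their matrix is
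\[
\tfrac\kappa2(i+j)+\tfrac\kappa2|i-j|+\log(1+h^{-|i-j|}).
\]
Let $\sum q_j=0$ and $P_l=\sum_{j\le l}q_j$. The first term does not contribute to $\Qc(q)$. The second contributes $\kappa\sum_l|P_l|^2\ge\frac\kappa4\|q\|_2^2$. The third is a matrix of norm at most $\log2+2/(h-1)\le1$. So $\Qc(q)\ge\frac\kappa8\|q\|_2^2$.

By Lemma~\ref{lem:frob}, rank $d/2-1$ leaves an error of at least $c\ell d^{-3/2}$. Take $d=\lfloor c_0(\ell/\delta)^{2/3}\rfloor$ with $c_0$ small. This is admissible because $e^{-1}\ell^{-1/2}\le\delta\le1$ and $n\ge n_0$. It gives $r_V(\delta)\gtrsim(\ell/\delta)^{2/3}$.

\step{(i) Lower bound for $\lambda\ge1$.}
We choose sources close to the two sides of the sector, equally many on each scale. Fix $0<\eta\le1/20$ and an integer $p\ge1$. Put $R=C_0p/\eta$, with $C_0$ a large absolute constant, and $L=\lfloor\eta^{-1}\log(n/R)\rfloor$. Assume $L\ge1$. In the variable $u=\log z$ consider the $2L$ cells
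\[
l\eta\le\re u-\log R\le(l+1)\eta,\qquad \pi/4-\eta\le\pm\im u\le\pi/4\qquad(0\le l<L).
\]
The concentric square with half the side of a cell is mapped by $\exp$ into the rotated box $B_1$. Its image contains a disc of radius $c\eta Re^{l\eta}\ge cC_0p$. That disc contains a $p\times p$ subgrid of sources with spacing at least $c\eta Re^{l\eta}/p$. Selecting one such subgrid in each cell gives $d=2p^2L$ sources $z_j=e^{u_j}$, with $|u_i-u_j|\ge c\eta/p$ for $i\neq j$.

We next compare $\Qc$ with a Cauchy matrix. For $|\im x|<\pi$ there are the classical integrals
\[
\log\cosh\frac x2=\int_\Rb\frac{1-\cos\xi x}{2\xi\sinh\pi\xi}\,d\xi,\qquad \frac1{\cosh(x/2)}=\int_\Rb\frac{e^{\ii\xi x}}{\cosh\pi\xi}\,d\xi .
\]
Also $\log(z_j+\bar z_i)=\frac12(u_j+\bar u_i)+\log2\cosh\frac12(u_j-\bar u_i)$, and $\xi\sinh\pi\xi\le C\eta^{-1}\cosh(\pi(1+\eta)\xi)$. Put $v_j=u_j/(1+\eta)$ and $y_j=e^{v_j}$. For $\sum q_j=0$ we obtain
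\begin{equation}\label{eq:mellin}
\Qc(q)=\int_\Rb\frac{|\sum_jq_je^{\ii\xi u_j}|^2}{2\xi\sinh\pi\xi}\,d\xi\ \ge\ c\eta\,q^*\mathsf Cq,\qquad
\mathsf C_{ij}=\frac1{2\cosh\frac12(v_j-\bar v_i)}=\frac{\bar y_i^{1/2}y_j^{1/2}}{y_j+\bar y_i}.
\end{equation}
The matrix $\mathsf C$ is positive semidefinite, and its entries are $\Oc(e^{-|\re(v_i-v_j)|/2})$. Summing its rows gives $\|\mathsf C\|_2\le Cp^2/\eta$. In Lemma~\ref{lem:cauchy}, with poles $-\bar y_i$, we have
\[
|y_j\varphi'(y_j)|=|y_j\psi'(-\bar y_j)|\ge\tfrac12\exp\Bigl(-\sum_{i\ne j}G(y_j,y_i)\Bigr).
\]

To bound the sum, first take the at most six cells whose index $l$ is within one of the index of $u_j$. There $G(y_j,y_i)\le C+\log^+(1/|v_i-v_j|)$. By separation, the $k$th nearest point is at distance at least $c\eta\sqrt k/p$ from $v_j$. So these cells contribute at most $Cp^2\log(1/\eta)$.

For the other cells put $\chi=\pi/2-4\eta$ and $t=\re(v_j-v_i)$. All $|\im v_i|$ lie in $[\pi/4-2\eta,\pi/4]$. By \eqref{eq:polar}, $G(y_j,y_i)$ is at most
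\[
\Gamma_+(t)=\frac12\log\frac{\cosh t+\cos\chi}{\cosh t-1}\qquad\text{or}\qquad\Gamma_-(t)=\frac12\log\frac{\cosh t+1}{\cosh t-\cos\chi},
\]
according as the two points are near the same side of the sector or near opposite sides. Both functions decrease in $|t|$. By \eqref{eq:int}, $\int_\Rb(\Gamma_++\Gamma_-)=\pi^2/2+4\pi\eta$. An index difference $k\ge2$ forces $|t|\ge(k-1)\eta/(1+\eta)$. So these cells contribute at most $p^2\eta^{-1}(1+\eta)(\pi^2/2+4\pi\eta)$.

Write $\eta'$ for a sufficiently large absolute multiple of $\eta\log(1/\eta)$. Powers of $p$ and $1/\eta$ can be absorbed into $e^{\eta'p^2/\eta}$. So \eqref{eq:mellin} and Lemma~\ref{lem:cauchy} give $\Qc(q)\ge\sigma\|q\|_2^2$ with $\sigma=e^{-(\pi^2+\eta')p^2/\eta}$. Since $d\le p^2\ell/\eta$, Lemma~\ref{lem:frob} shows that rank $(1-\eta)d-1$ leaves an error of at least $\sigma\sqrt{\eta/d}\ge\sigma\eta/(p\sqrt\ell)$. After enlarging $\eta'$ we conclude that
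\begin{equation}\label{eq:Vlb}
\lambda>(\pi^2+\eta')\frac{p^2}\eta\quad\Longrightarrow\quad r_V(\delta)>2(1-\eta)p^2\Bigl\lfloor\frac1\eta\log\frac{\eta n}{C_0p}\Bigr\rfloor-1 .
\end{equation}

Take the largest $p$ allowed by \eqref{eq:Vlb}. If $\eta$ is fixed, $\lambda\to\infty$ and $\lambda=o(N)$, the right side is
\[
(1+o(1))\frac{1-\eta}{\pi^2+\eta'}\,\lambda\log(N/\lambda).
\]
Letting $\eta\to0$ gives the asymptotic formula. With $\eta=1/20$, the same choice gives $r_V\gtrsim\lambda\log(2N/\lambda)$ for $C_1\le\lambda\le c_1N$, where $C_1$ and $c_1$ are suitable absolute constants. For $\lambda\ge c_1N$, monotonicity gives $r_V\gtrsim N$. For $1\le\lambda\le C_1$, monotonicity and the case $\lambda=1$ above give $r_V\gtrsim\ell$. This proves (i).

\step{(ii) Upper bounds.}
Let $(\nu,\theta)=(2,0)$ for grid targets and $(\nu,\theta)=(1,\frac14)$ for arbitrary targets. Write $r_\nu$ for $r_E(\delta)$ or $r_E^*(\delta)$ accordingly. Let $Z=\{z_j-\theta\}$ and $Y=\{-\bar w_i+\theta\}$. Both sets lie in the rectangle of Lemma~\ref{lem:cover}(b), and $Y=Z$ when $\nu=2$. The $a$th layer of $Z$ has real part $x_a=a-\frac12-\theta$.

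Let $1\le k\le n$, and let $\Phi_0$ be the Blaschke product whose zeros are the first $k$ layers of $Z$. Take $z\in Z$ outside these layers, so that $x=\re z>k$. For $|\xi|\le k$ we have $0<x-\xi\le2x$, and \eqref{eq:F} gives
\[
-\partial_\xi F(z,\xi)=\pi-\arctan\frac{x-\xi}{\im z}-\arctan\frac{x-\xi}{n-\im z}\ge\pi-\frac{\pi x}{|z|}-\frac{\pi x}{|z-\ii n|}.
\]
Apply Lemma~\ref{lem:riemann} to each layer and to its mirror image. Since $\sum_{a\le k}2x_a=k^2-2\theta k$,
\begin{align*}
-\log|\Phi_0(z)|&=\sum_{a\le k}\bigl(F(z,-x_a)-F(z,x_a)\bigr)+\Oc(k)\\
&\ge\pi k^2-Ck-\pi k^2\Bigl(\frac x{|z|}+\frac x{|z-\ii n|}\Bigr).
\end{align*}
To cancel the last term, add zeros of multiplicity $\lceil4\pi k^2\rceil$ at $2^jk$ and at $2^jk+\ii n$, for $0\le j\le\log_2(2n/k)$. One of the numbers $2^jk$ lies in $(|z|/2,|z|]$, and for it \eqref{eq:green} gives $G(z,2^jk)\ge x/(4|z|)$. The other corner is handled in the same way. The resulting product satisfies
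\[
\max_Z|\Phi|\le e^{-\pi k^2+Ck},\qquad\deg\Phi\le kn+Ck^2\log(2n/k).
\]
As $|\Phi|\le1$ on $\Hb$, we have $\beta\le e^{-\nu\pi k^2+Ck}$ in both cases. Lemma~\ref{lem:cover}(b) with $m=n$ gives error $Cn^{-1/2}\beta$. This is at most $\delta=n^{-1/2}e^{-\mu}$ for $k=\lceil\sqrt{\mu/(\nu\pi)}+C\rceil$. If this $k$ is at most $n$, then
\[
r_\nu\le kn\Bigl(1+\frac Ck+C\,\frac kn\log\frac{2n}k\Bigr).
\]
Otherwise $r_\nu\le N\le kn$. Together with $r_\nu\le N$, this proves the upper bounds in (ii), including the constants.

\step{(ii) Lower bounds.}
Let $1\le k\le n$. Take the $d=kn$ sources $z_j$ in the first $k$ layers, whose real parts are now $x_a=a-\frac12$. Form $\mathsf C_{ij}=1/(z_j-w_i)$ with the auxiliary points
\[
w_i=-\bar z_i-1\quad(\nu=2),\qquad\qquad w_i=-\tfrac14+\ii\,(i-\tfrac12)/k\quad(\nu=1),\qquad 1\le i\le d.
\]
Put $x_a'=-x_a-1$ or $x_a'=-\frac14$ respectively, and $U(z)=\sum_{a\le k}(F(z,x_a)-F(z,x_a'))$. With $\varphi$ and $\psi$ as in Lemma~\ref{lem:cauchy}, Lemma~\ref{lem:riemann} gives
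\[
\log|\varphi'(z_j)|=U(z_j)+\Oc(k),\qquad\log|\psi'(w_i)|=-U(w_i)+\Oc(k).
\]
By \eqref{eq:F}, $|U|\le\pi\sum_a(x_a-x_a')=\nu\pi k^2/2+\Oc(k)$ everywhere.

Next, $\mathsf C_{ij}=\int_0^\infty e^{-tz_j}e^{tw_i}\,dt$. Each of the sets $\{z_j\}$ and $\{-w_i\}$ is a union of $k$ vertical progressions with step one and real part at least $\frac14$. For one such progression $(p_b)$, Parseval's identity on intervals of length $2\pi$ gives
\[
\int_0^\infty\Bigl|\sum_bq_be^{-tp_b}\Bigr|^2dt\le\frac{2\pi}{1-e^{-\pi}}\|q\|_2^2\le7\|q\|_2^2 .
\]
By the Cauchy--Schwarz inequality, $\|\mathsf C\|_2\le7k$. Lemma~\ref{lem:cauchy} now yields $\sigma_{\min}(\mathsf C)\ge e^{-\nu\pi k^2-Ck}$.

We transfer this bound to the logarithm. Suppose $\nu=2$. Then $\mathsf C$ is positive semidefinite. Since $1/t\ge e^{-t}$, \eqref{eq:form} gives $\Qc(q)\ge q^*\mathsf Cq\ge\sigma_{\min}(\mathsf C)\|q\|_2^2$ whenever $\sum q_j=0$.

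Suppose $\nu=1$. The circle of radius $1/(4k)$ about each $w_i$ lies in $B_2$. With $\omega=e^{2\pi\ii/J}$, Cauchy's formula gives
\[
\frac1{z_j-w_i}=-\lim_{J\to\infty}\frac{4k}J\sum_{l=1}^J\omega^{-l}\log\Bigl(z_j-w_i-\frac{\omega^l}{4k}\Bigr).
\]
Take $J$ so large that all these sums are within $\delta$ of their limits, and use the nodes as targets. It follows that $\mathsf C$ is entrywise within $(4k+1)\delta$ of a matrix of rank at most $r_E^*(\delta)$.

In both cases Lemma~\ref{lem:frob} applies. If $r_\nu\le(k-\frac12)n-1$, it gives
\[
(4k+1)\delta\ge e^{-\nu\pi k^2-Ck}\,\frac{\sqrt{n/2}}{kn},\qquad\text{and hence}\qquad\mu\le\nu\pi k^2+Ck.
\]
Take the largest $k\le n$ that violates the last inequality. We obtain
\begin{equation}\label{eq:Elb}
r_\nu\ge n\min\bigl\{n,\sqrt{\mu/(\nu\pi)}\bigr\}-Cn,
\end{equation}
which is trivially true if there is no such $k$. This proves the asymptotic formulas. It also gives the stated order once $\mu$ exceeds an absolute constant. For smaller $\mu\ge1$ we need only $r_E\gtrsim n$. That follows by monotonicity from the case $\mu=1$ of the next step, which does not use (ii).

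\step{(iii) Lower bound.}
Let $s,S\le n$ be positive integers and $J=\lfloor n/S\rfloor$. Take every $S$th source in layer $s$, together with the mirror images of these sources as targets. Do the same in layer $1$. The difference of the two $J\times J$ submatrices of $A$ is
\[
X_{ij}=\log\bigl(2s-1+\ii S(j-i)\bigr)-\log\bigl(1+\ii S(j-i)\bigr).
\]
Its diagonal entries equal $T=\log(2s-1)$, and $|X_{ij}|\le2s/(S|i-j|)$ for $i\ne j$. There is a matrix $\tilde X$ with $\rank\tilde X\le2r_E(\delta)$ and $\|X-\tilde X\|_{\max}\le2\delta$.

First take $s=S=\lceil28e^\tau\rceil=\Oc(\sqrt n)$, so that $T\ge\max\{4,\tau\}$. Then $|\operatorname{tr}\tilde X|\ge JT/2$ and $\|X\|_F^2\le J(T^2+4\pi^2/3)\le2JT^2$. Therefore
\[
\rank\tilde X\ge\frac{|\operatorname{tr}\tilde X|^2}{\|\tilde X\|_F^2}\ge\frac{J^2T^2/4}{4JT^2+8\delta^2J^2}\gtrsim\min\{J,T^2/\delta^2\}.
\]
Since $\delta^{-2}=ne^{4-2\tau}$, we have $J\gtrsim ne^{-\tau}\gtrsim\tau^2/\delta^2$. So $r_E(\delta)\gtrsim\tau^2/\delta^2$. If $\delta<n^{-1/8}$, then $\log(2\tau/\delta)\gtrsim\tau$, and the claim is proved.

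If $\delta\ge n^{-1/8}$, take also $s=\lfloor n^{1/8}\rfloor$ and $S=2\lceil n^{1/4}\rceil$. Now $T\asymp\tau\asymp\log J$, and $|X_{ij}|\le\delta$ off the diagonal. For $n\ge n_0$, the matrix $T^{-1}\re\tilde X$ satisfies the hypotheses of Lemma~\ref{lem:Alon} with $\varepsilon=3\delta/T$. Its rank is at most $4r_E(\delta)$. Hence $r_E(\delta)\gtrsim\tau^3/(\delta^2\log(2\tau/\delta))$. The two bounds together give the claim.

\step{(iii) Upper bound.}
Put $m=\lceil C_2\tau^3/\delta^2\rceil$ with $C_2\ge1$ large. If $m\le n$, then $\log(2n/m)\le\log(2n\delta^2)\le2\tau$. Apply Lemma~\ref{lem:cover}(b) with $\Phi=1$ and the shift $\theta=\frac14$. It gives rank $Cm$ and error $C(2\tau)^{3/2}m^{-1/2}\le\delta$. If $m>n$, the upper bound of (ii) at $\mu=1$ and monotonicity give $r_E^*(\delta)\le Cn\le Cm$.
\end{proof}

\begin{remark}\label{rem:real}
The orders of magnitude in Theorem~\ref{thm:main} also hold for the real kernel $\log|z-w|$; we make no claim about its leading constants. Taking real parts at most doubles a rank, which gives the upper bounds. For the grid lower bounds, $\Qc(q)$ is replaced by $\frac12(\Qc(q)+\Qc(\bar q))$ and $X$ by $\re X$. These obey the same estimates.
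\end{remark}

\begin{remark}
At $\delta=N^{-a}$ with $a>\frac14$ fixed, \eqref{eq:old} gives $\Oc(\sqrt N\log N)$ for an edge. The true worst-case rank is asymptotic to $\sqrt{(a-\frac14)N\log N/\pi}$. At $\delta=\exp(-N^{a})$ with $0<a\le\frac12$, the exponent of $N$ drops from $\frac12+a$ to $\frac12+\frac a2$. For a vertex at $\delta=N^{-a}$ with $a>0$, the order $\log^2N$ in \eqref{eq:old} turns out to be optimal, and the rank is asymptotic to $a\pi^{-2}\log^2N$.
\end{remark}

\section{Consequences for HODLR2D}\label{sec4}

Consider $N=4^\kappa$ particles on a uniform square grid. Let $\mathsf K_{ij}=\log|z_i-z_j|$ for $i\ne j$, and $\mathsf K_{ii}=0$. HODLR2D \cite{KGA} uses a quadtree. It compresses the block of two boxes on the same level when they share no edge but their parents coincide or share an edge. HODLR bisects the domain in alternating directions and compresses the block of every pair of siblings. In both formats each box takes part in $\Oc(1)$ compressed blocks. With leaves of bounded size and block ranks at most $p$, storage and matrix-vector products therefore cost $\Oc(pN\log N)$.

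\begin{corollary}
Let $0<\delta\le1$. The matrix $\mathsf K$ has approximations with entrywise error at most $\delta$
\begin{enumerate}[(a)]
\item in HODLR2D format, with $p\lesssim\min\{(\log N/\delta)^{2/3},\ \log N\log(2/\delta)\}$;
\item in HODLR format, with $p\lesssim\delta^{-2}\log^3N$.
\end{enumerate}
For fixed $\delta$ the costs are $\Oc(N\log^{5/3}N)$ and $\Oc(N\log^4N)$. If $\delta\le N^{-1/4}$ and $N$ is large, every HODLR approximation with this error has a block of rank at least $c\sqrt N$.
\end{corollary}

\begin{proof}
Each entry belongs to exactly one block, so errors do not accumulate. By Remark~\ref{rem:real} we may use Theorem~\ref{thm:main} for the real kernel. In (a), separated blocks have rank $\Oc(\log(2/\delta))$ by the multipole expansion \cite{GR,KGA}. Vertex blocks are bounded by \eqref{eq:Vlow} and Theorem~\ref{thm:main}(i).

In (b), every compressed block is a submatrix of an edge block for squares with at most $N$ points. Parts (ii) and (iii) of the theorem bound its rank by $C\delta^{-2}\log^3N$; in part (ii) we use $\sqrt{N\mu}\le\sqrt Ne^{2\mu}=\delta^{-2}$. Finally, a top-level HODLR block contains the edge block of two squares with $N/4$ points each, and the lower bounds of the theorem apply to it.
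\end{proof}

For fixed $\delta$, the cost obtained in \cite{KGA} was $\Oc(N\log^2N\log\log N)$. The corollary does not bound the time needed to construct the approximations. The factors $\delta^{-2/3}$ and $\delta^{-2}$ also mean that the low-accuracy bounds are of no help at tolerances such as $10^{-12}$. All our results concern entrywise error, which is the criterion in \eqref{eq:old}. They are not statements about relative truncation of singular values.

\section{Conclusion}

For grid sources and entrywise error $\delta\le1$, we have found the order of the vertex rank at every accuracy and of the edge rank for $\delta\le N^{-1/4}$. We have also found the leading constants when $\lambda$, respectively $\mu$, tends to infinity and is $o(N)$. The remaining gap is the factor $\min\{\tau,\log(2\tau/\delta)\}$ in Theorem~\ref{thm:main}(iii). For fixed $\delta$ it is of order $\log\log N$, and it comes from the factor $\log(1/\varepsilon)$ in Alon's bound. Closing this gap, and finding the corresponding sharp ranks in three dimensions, are left open.

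\end{document}
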